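# The Worst-Case Cost of Bounded Schedules over Degraded Broadcast Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study scheduled message communication over a discrete memoryless degraded broadcast channel when at most $\mathsf K$ messages are encoded together. The stability region is known to approach the capacity region as $\mathsf K$ grows. We determine the worst-case speed of this approach over all channels with $q\ge2$ input letters and any number of receivers. Error probabilities tend to zero, and message alphabets may be chosen freely and time-shared. We show that (i) on every such channel the fraction of the capacity region that is lost is at most $\mathsf K^{-2/(q+3)}$, up to logarithmic factors, and (ii) for every large $\mathsf K$ there is such a channel on which all block codes lose this much, up to logarithmic factors. Thus a relative loss $\varepsilon$ requires $\varepsilon^{-(q+3)/2+o(1)}$ superposition layers in the worst case.

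## I. INTRODUCTION

Sayee and Mukherji [1] studied randomly arriving messages on a degraded broadcast channel whose transmitter superposes at most $\mathsf K$ messages at a time. They found the stability region of this system. They also showed that, for long messages, the union of these regions over all $\mathsf K$ recovers the capacity region of Bergmans [2] and Gallager [3]. Their result gives no estimate for a finite $\mathsf K$. Among related works, Beigi [4] examined when time division is optimal for two receivers. Chen, Chen and Guo [5] grouped Gaussian receivers with nearly equal noise levels into common layers, and [6] surveys finite and continuous layering for fading channels. For the different problem of reducing a $q$-input channel to $\mathsf K$ output letters, the worst-case loss has order $\mathsf K^{-2/(q-1)}$ [7]. We know of no earlier determination of such an exponent for the number of superposition layers.

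Here we ask how much the limit $\mathsf K$ costs when the number of receivers is unrestricted. We allow arbitrary block codes. Our lower bound on the loss therefore also limits any improvement of [1] through better codes, decoders or error exponents.

Our result is that the worst-case relative loss $\varepsilon_q(\mathsf K)$, taken with freely chosen message alphabets and vanishing error probability, is $\mathsf K^{-2/(q+3)}$ up to logarithmic factors. For binary inputs the exponent is $2/5$. The upper bound comes from a greedy selection of receivers. For the lower bound we construct physically degraded channels whose output alphabet size depends only on $q$. These channels depend on $\mathsf K$ and have many receivers of widely different capacities. We do not determine the logarithmic factors.

Several of our tools have earlier sources. Concave envelopes are a standard description of superposition regions [8]. Their iteration appears in interactive source coding [9], and [10] finds the rate of convergence in the number of rounds for the AND function. Lemma 6.1 is a robust analogue of the theorem that $\Theta(n^{d+2})$ local moves are needed to spread mass to distance $n$ in $\mathbb Z^d$ [11], [12]. Its proof adapts the Legendre-transform argument for the parabolic maximum principle [13] and the periodic correctors of homogenization [14]. The only specialized result that we use without proof is Theorem 2.1.

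Section II expresses weighted sum rates through martingales. Section III connects them to stability and states the main theorem. Section IV gives the inner bound. Section V constructs the channels, and Section VI proves the outer bound for them.

## II. THE INFORMATION-THEORETIC MODEL

The input alphabet has $q\ge2$ letters. Put $d=q-1$, and let $\mathcal P$ be the simplex of input distributions. Receiver $j$, $1\le j\le J$, has a channel $W_j$ with finite output alphabet. We number the receivers from weakest to strongest, so that $W_j$ is a degraded version of $W_{j+1}$. Mutual information $I(p,W)$ and capacity $\operatorname{cap}(W)$ are in nats. The symbols $c,C$ denote positive constants that depend only on $q$ and may change from line to line.

For $S\subseteq\{1,\dots,J\}$, let $\mathcal C_S$ be the capacity region when only the receivers in $S$ have messages.

*Theorem 2.1 (Bergmans [2], Gallager [3]):* $\mathcal C_S$ is the closure of the set of vectors with $0\le R_j\le I(X_j;Y_j|X_{j-1})$ for all $j$. Here $X_0\to X_1\to\cdots\to X_J\to X$ ranges over finite-valued Markov chains that end in the channel input and have $X_j=X_{j-1}$ for $j\notin S$. ∎

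Let $\mathcal C$ be the full capacity region, and define
$$\mathcal C_{\mathsf K}=\operatorname{conv}\bigcup_{|S|\le\mathsf K}\mathcal C_S .$$
The *loss* of the channel is the least $\varepsilon\ge0$ with $(1-\varepsilon)\mathcal C\subseteq\mathcal C_{\mathsf K}$. Let $\varepsilon_q(\mathsf K)$ be the supremum of the loss over all $J$ and all degraded channels with $q$ inputs.

For $w\in\mathbb R_+^J$, let $\sigma_S(w)$ and $\sigma(w)$ be the maxima of $\sum_jw_jR_j$ over $\mathcal C_S$ and $\mathcal C$. By convexity, the loss is at most $\varepsilon$ exactly when
$$\max_{|S|\le\mathsf K}\sigma_S(w)\ge(1-\varepsilon)\sigma(w)\quad\text{for all }w\in\mathbb R_+^J.$$

Put $H_j(p)=w_jI(p,W_j)$. The *value* of a finite-valued martingale $P_0,\dots,P_J$ in $\mathcal P$ is
$$\operatorname{val}(P)=\sum_j\mathbb E[H_j(P_{j-1})-H_j(P_j)].$$

*Lemma 2.1:* $\sigma_S(w)$ is the supremum of $\operatorname{val}(P)$ over martingales with $P_j=P_{j-1}$ for $j\notin S$.

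*Proof:* Given a chain, let $P_j$ be the law of $X$ given $X_j$, and use
$$I(X_j;Y_j|X_{j-1})=I(X;Y_j|X_{j-1})-I(X;Y_j|X_j).$$
Given a martingale, let $X_j$ record $P_0$ and the $P_i$ with $i\in S$, $i\le j$, and draw $X$ from $P_J$. ∎

## III. THE QUEUEING MODEL AND THE MAIN THEOREM

In [1], messages for receiver $j$ come from an alphabet of size $M_j\ge2$. A schedule $s\in\mathbb Z_+^J$ with $\sum_js_j\le\mathsf K$ is sent with a codeword of length $N(s)$. Up to its boundary, the stability region found there consists of the nat arrival rate vectors dominated by convex combinations of the vectors
$$\big(s_j\ln M_j/N(s)\big)_{1\le j\le J}.\tag{1}$$

Let $\mathcal A_{\mathsf K}(p_e)$ be the closed convex hull of all nonnegative vectors dominated by a vector (1). We allow all alphabets, all schedules, and all block codes whose error probability at each scheduled receiver is at most $p_e$. Messages are independent and uniform, and receivers know the schedule. Thus $\mathcal A_{\mathsf K}(p_e)$ contains every stability region obtained by changing the codes in [1].

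*Lemma 3.1:* Let $0<p_e\le0.1$, and let $h_2$ be the binary entropy in bits. Then
$$\mathcal C_{\mathsf K}\subseteq\mathcal A_{\mathsf K}(p_e)\subseteq(1-p_e-h_2(p_e))^{-1}\mathcal C_{\mathsf K}.$$

*Proof:* Every point of $\mathcal C_S$ is approached by codes that carry one message for each receiver in $S$ with positive rate. This gives the first inclusion.

For the second, fix a code and let $m_j$ be the tuple of messages for receiver $j$. Since $s_j\ln M_j\ge\ln2$ when $s_j>0$, Fano's inequality gives
$$I(m_j;Y_j^{N(s)})\ge(1-p_e-h_2(p_e))\,s_j\ln M_j.$$
The rates $I(m_j;Y_j^{N(s)})/N(s)$ are simultaneously achievable, by independent outer codes over the symbols $m_j$. At most $\mathsf K$ of them are positive. ∎

Hence $\varepsilon_q(\mathsf K)$ is the worst-case loss of stable throughput as $p_e\to0$.

*Theorem 3.1 (Loss Exponent):* For every $q\ge2$ there is a $C$ such that, for all sufficiently large $\mathsf K$,
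$$\mathsf K^{-2/(q+3)}(\ln\mathsf K)^{-C}\;\le\;\varepsilon_q(\mathsf K)\;\le\;C\,\mathsf K^{-2/(q+3)}(\ln\mathsf K)^3 .$$

The upper bound is Theorem 4.1, and the lower bound is Theorem 6.1.

## IV. A GENERAL INNER BOUND TO THE STABILITY REGION

Fix a channel and weights with $\sigma(w)>0$. Normalize so that $\max_jw_j\operatorname{cap}(W_j)=1$; then $\sigma(w)\ge1$.

Extend functions on $\mathcal P$ to the orthant so that they are homogeneous of degree one. This preserves concavity. At a positive vector $r$ we have $-D^2H_j(r)[\delta,\delta]=w_j\mathcal F_{W_j}(r,\delta)$, where
$$\mathcal F_W(r,\delta)=\sum_y\frac{(\delta W)_y^2}{(rW)_y}-\frac{(\sum_x\delta_x)^2}{\sum_xr_x}.$$
Below, $p$ is an interior point of $\mathcal P$, the vector $\delta$ has sum zero, and $\Lambda=8q^3$.

*Lemma 4.1:* Let $b_y=\max_xW(y|x)$. For $k\in\{1,3/2\}$,
$$\sum_y b_y^{k-1}\frac{(\delta W)_y^2}{(pW)_y^k}\le\Lambda\operatorname{cap}(W)\sum_x\frac{\delta_x^2}{p_x^k}.$$

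Sharper forms of the case $k=1$ follow from [15].

*Proof:* Let $a_y=\min_xW(y|x)$ and $t_y=(b_y-a_y)^2/b_y$. Pinsker's inequality for a uniform input on two letters gives
$$\sum_y\frac{(W(y|x)-W(y|x'))^2}{W(y|x)+W(y|x')}\le4\operatorname{cap}(W).$$
Summing over pairs of letters gives $\sum_yt_y\le4q^2\operatorname{cap}(W)$.

Let $x_0$ maximize $p_x$. Fix $y$ and write $W_x=W(y|x)$. Then
$$(\delta W)_y^2\le q\sum_{x\ne x_0}\delta_x^2(W_x-W_{x_0})^2.$$
For $x\ne x_0$ we have $(pW)_y\ge p_x(W_x+W_{x_0})$ and
$$\frac{(W_x-W_{x_0})^2}{(W_x+W_{x_0})^k}\le\Big(1-\frac{a_y}{b_y}\Big)^2(2b_y)^{2-k}\le2t_yb_y^{1-k}.$$
Combine these bounds and sum over $y$. ∎

Let $\operatorname{Ent}$ denote entropy. The case $k=1$ shows that $\Lambda\operatorname{Ent}-H_j$ is concave. In particular, every martingale has value at most $\Lambda\ln q$.

Fix a small $h>0$. Put $\theta=h^4$ and $\mathcal P'=\{p\in\mathcal P:\min_xp_x\ge\theta/2\}$.

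*Lemma 4.2:* For every martingale $P$ there is a martingale $P'$ in $\mathcal P'$ with $\operatorname{val}(P)\le\operatorname{val}(P')+Ch^2$.

*Proof:* Replacing $p$ by $p+\theta\mathbf 1$ reduces the $y$th term of $\mathcal F_W(p,\delta)$ by a fraction at most $\sqrt{q\theta b_y/(pW)_y}$. By Lemma 4.1 with $k=3/2$, the function
$$H_j(p+\theta\mathbf 1)-H_j(p)+4\Lambda\sqrt{q\theta}\sum_x\sqrt{p_x}$$
is concave on $\mathcal P$. Put $P'_j=(P_j+\theta\mathbf 1)/(1+q\theta)$. Applying Jensen's inequality at each step and summing gives $\operatorname{val}(P)\le(1+q\theta)\operatorname{val}(P')+C\sqrt\theta$. ∎

Let $\zeta_1,\dots,\zeta_q$ be i.i.d. with a fixed smooth even density supported in $[-1,1]$. Put $\xi_x=1+h\zeta_x$, and let $p\circ\xi$ be the coordinatewise product. Define
$$\bar f(p)=\mathbb Ef(p\circ\xi),\qquad\|f\|_*=\int_{p\in\mathcal P,\ \min p_x\ge\theta/6}|f(p)|\,\frac{dp}{\prod_xp_x}.$$
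If $f$ is concave, then $\bar f$ is concave and $\bar f\le f$. Also $\|1\|_*\le C\ln^d(1/h)$.

*Lemma 4.3:* For $p\in\mathcal P'$ and any $f$ continuous in the interior of $\mathcal P$,
$$|D^2\bar f(p)[\delta,\delta]|\le Ch^{-d-2}\|f\|_*\sum_x\delta_x^2/p_x^2,\tag{2}$$
$$D^2(\bar H_j-H_j)(p)[\delta,\delta]\le4\Lambda h^2\sum_x\delta_x^2/p_x.\tag{3}$$

*Proof:* The density of $r=p\circ\xi$ is supported on the box $|r_x-p_x|\le hp_x$. Its second derivative in $p$ along $\delta$ has magnitude at most
$$Ch^{-q-2}\Big(\sum_x\delta_x^2/p_x^2\Big)\Big/\prod_xr_x.$$
Write $r=sp'$ with $p'\in\mathcal P$. On the box, $|s-1|\le h$ and $\min p'_x\ge\theta/6$. Since $dr/\prod r_x=(ds/s)\,dp'/\prod p'_x$, integration gives (2).

For (3), write $W=W_j$, $\eta=\Lambda\operatorname{cap}(W)$ and $\|\delta\|^2=\sum\delta_x^2/p_x$. Put $g_y=(\delta W)_y/(pW)_y$ and $(Wg)_x=\sum_yW(y|x)g_y$, so that $p\cdot Wg=0$.

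Lemma 4.1 gives $\sum_y(pW)_yg_y^2\le\eta\|\delta\|^2$. Applying the same lemma to the direction $p\circ Wg$, with Cauchy–Schwarz, gives
$$\sum_xp_x(Wg)_x^2\le\eta\sum_y(pW)_yg_y^2\le\eta^2\|\delta\|^2.$$

Let $r=p\circ\xi$, $\delta'=\delta\circ\xi$ and $t=\sum\delta'_x/\sum r_x$. Then
$$\mathcal F_W(r,\delta')=\sum_y\frac{((\delta'-tr)W)_y^2}{(rW)_y}\ge2(\delta'-tr)\cdot Wg-r\cdot W(g^2).$$
Moreover $|t|\le2h\|\delta\|$ and $|r\cdot Wg|=|(r-p)\cdot Wg|\le h\eta\|\delta\|$. Taking expectations,
$$\mathbb E\mathcal F_W(r,\delta')\ge\mathcal F_W(p,\delta)-4h^2\eta\|\delta\|^2.$$
Since $w_j\eta\le\Lambda$, this proves (3). ∎

*Theorem 4.1:* For large $\mathsf K$, $\varepsilon_q(\mathsf K)\le C\mathsf K^{-2/(q+3)}(\ln\mathsf K)^3$.

*Proof:* Let $\operatorname{cav}$ denote the upper concave envelope on $\mathcal P$, and define
$$\mathcal T_jV=H_j+\operatorname{cav}(V-H_j).$$
Start with $V_J=0$ and process $j=J,\dots,1$. If $\|\mathcal T_jV_j-V_j\|_*>h^{d+4}$, put $j$ in $S$ and set $V_{j-1}=\mathcal T_jV_j$. Otherwise set $V_{j-1}=V_j$.

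By induction, the $V_j$ are concave and $0\le V_j\le V_{j-1}\le\Lambda\operatorname{Ent}$. Therefore
$$|S|\le Ch^{-(q+3)}\ln^d(1/h).\tag{4}$$
Each $\mathcal T_j$ optimizes one martingale step, so Lemma 2.1 gives $V_0\le\sigma_S(w)$.

On $\mathcal P'$ define
$$\Phi_j(p)=\bar V_j(p)+C_1h^2\sum_x\ln(2p_x/\theta).$$
Then $\Phi_{j-1}\ge\Phi_j\ge0$. We claim that $\Phi_{j-1}-H_j$ is concave for every $j$, selected or not. Write
$$\bar V_{j-1}-H_j=\overline{V_{j-1}-\mathcal T_jV_j}+\overline{\mathcal T_jV_j-H_j}+(\bar H_j-H_j).$$
The middle term is concave. By (2) and (3), the other two have Hessians at most $Ch^2\sum\delta_x^2/p_x^2$. The logarithmic term absorbs these when $C_1$ is large, which proves the claim.

For a martingale $P'$ in $\mathcal P'$, it follows that
$$\operatorname{val}(P')\le\sum_j\mathbb E[\Phi_{j-1}(P'_{j-1})-\Phi_j(P'_j)]\le\sigma_S(w)+Ch^2\ln(1/h).$$
By Lemma 4.2, the same bound holds for $\sigma(w)$. Take $h=C(\mathsf K^{-1}\ln^d\mathsf K)^{1/(q+3)}$, so that (4) gives $|S|\le\mathsf K$, and recall that $\sigma(w)\ge1$. ∎

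## V. CHANNELS THAT REQUIRE LARGE SCHEDULES

We regard the martingale as a moving particle, and build a channel that offers it a bonus of about $h^2$. The bonus is offered in $h^{-2}$ blocks of receivers, called slots, and penalties force the particle's probability to be spread over the slots. Collecting the bonus in one slot will take about $h^{-(d+2)}$ receivers. The product is $h^{-(q+3)}$, as in (4).

### A. Realizing prescribed rewards

In this subsection, $\mathcal P$ is viewed as a convex body in $\mathbb R^d$.

*Lemma 5.1:* There is a list $y_1,\dots,y_r$ of positive affine functions on $\mathcal P$, depending only on $q$ and invariant under permutations of the inputs, with the following property. For every $f$ with $\|f\|_{C^4}\le1$ and every $p_0\in\mathcal P$, there is a function
$$\varphi=\sum_i\gamma_i\,y_i\ln y_i+\text{affine},\qquad|\gamma_i|\le C,\tag{5}$$
such that, for all $p\in\mathcal P$,
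$$|p-p_0|^2I\preceq D^2(f-\varphi)(p)\preceq C|p-p_0|^2I.$$

*Proof:* Polynomials of degree at most four are spanned by affine functions and finitely many powers $l^k$ of linear forms, with $k=2,3,4$. The $k$th derivative of $(1+sl)\ln(1+sl)$ at $s=0$ is $(-1)^k(k-2)!\,l^k$.

Replace these derivatives by difference quotients. For any $\epsilon>0$, we obtain a finite list $y_i$ and a linear map $\Pi$, from these polynomials into the span of the $y_i\ln y_i$ and the affine functions, such that $\|\Pi\pi-\pi\|_{C^4}\le\epsilon\|\pi\|_{C^4}$. Enlarge the list to make it permutation invariant.

The map sending $\pi$ to the fourth-order Taylor polynomial of $\Pi\pi$ at $p_0$ is within $C\epsilon$ of the identity. For small $\epsilon$ it is invertible, uniformly in $p_0$. Hence each $\pi$ has a counterpart $\hat\pi$ in the range of $\Pi$, with the same fourth-order Taylor polynomial at $p_0$ and with $\|\hat\pi-\pi\|_{C^4}\le C\epsilon\|\pi\|_{C^4}$.

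Let $\pi$ be the cubic Taylor polynomial of $f$ at $p_0$ minus $C_1|p-p_0|^4$, and take $\varphi=\hat\pi$. Then $D^2(f-\varphi)$ differs from $C_1D^2|p-p_0|^4$ by at most $C(1+\epsilon C_1)|p-p_0|^2$. Since $4|x|^2I\preceq D^2|x|^4\preceq12|x|^2I$, it suffices to fix $C_1$ large and then $\epsilon$ small. ∎

Put $G=\sum_iy_i\ln y_i$. It is convex and symmetric, so it is smallest at the barycenter and largest at every vertex.

*Lemma 5.2:* Let $\varphi_j=\sum_i\gamma_{ij}y_i\ln y_i+\text{affine}$ for $1\le j\le J$, and let $\kappa|\gamma_{ij}|\le1/2$ for all $i,j$. For every small $\epsilon>0$, there are a physically degraded channel with $r+1$ output letters and positive weights such that
$$H_j=-G-\kappa\varphi_j+\text{affine}+O(\epsilon3^{j-J})$$
uniformly on $\mathcal P$.

*Proof:* Put $\epsilon_j=\epsilon3^{j-J}$ and $w_j=1/\epsilon_j$. On input $x$, receiver $j$ sees letter $i\ge1$ with probability $\epsilon_j(1+\kappa\gamma_{ij})y_i(x)$, where $x$ is identified with a vertex of $\mathcal P$. Otherwise it sees $0$.

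The factor $\epsilon_j(1+\kappa\gamma_{ij})$ is nondecreasing in $j$. Thus $Y_j$ can be obtained from $Y_{j+1}$ by replacing each letter $i$ by $0$ with a suitable probability. The formula follows by writing out the output entropy and using $-(1-s)\ln(1-s)=s+O(s^2)$ for the letter $0$. ∎

### B. The list of receivers

Let $t$ be a large integer, and let $A$ be a constant to be fixed in Section VI. Put
$$T=2^t,\qquad h=T^{-1/2},\qquad\lambda=t^A,\qquad\beta=\frac1{\lambda T}.$$
Let $t_0=t$ and $t_i=\lfloor t_{i-1}/2\rfloor$, and let $m=1+\lfloor\log_2t\rfloor$, so that $t_m=0$. For $1\le i\le m$, define $N_i=2^{t_{i-1}-t_i}$ and $\omega_i=(N_1\cdots N_i)^{-1}$. Then
$$\omega_i\ge\omega_m=1/T,\qquad N_i/\omega_i\le2T.\tag{6}$$
We write $X\lesssim Y$ for $X\le t^CY$, where $C$ does not depend on $A$. For example, $5^m\lesssim1$.

By a similarity, identify $\mathcal P$ with a body $\Omega\subset\mathbb R^d$ whose barycenter is $0$. Choose the scale so that $\Omega$ contains the ball of radius $4m+10$ about $0$ and lies in the ball of radius $R=Cm$. The first coordinate of $u\in\Omega$ is written $z$. Put $z_*=4m+8$ and $o=(4m+4,0,\dots,0)$.

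We list the receivers in order, with *checkpoints* placed between some of them. Every receiver except the last has a *site* $p_j\in\Omega$. There are three kinds of item.

- A *sweep* of an interval is a block of receivers whose sites have first coordinate in that interval.
- A *slot* is a block of receivers whose sites are within distance $1$ of $o$. These are the *bonus receivers*.
- A *checkpoint* has a weight $\omega$ and a finite set $E\subset\mathbb R$. Its penalty is $\omega B(z)$, where $B(z)=b(\operatorname{dist}(z,E))$. Here $b$ is a fixed smooth nondecreasing function, equal to $x^2$ on $[0,1/2]$ and to $1$ on $[1,\infty)$.

Let $\mathrm{Run}(m+1)$ be a single slot. For $i\le m$, the list $\mathrm{Run}(i)$ is generated by setting $a_i=4i$ and repeating the following $N_i$ times.

1. Insert a checkpoint with weight $\omega_i$ and set $\{-4,a_1,\dots,a_i,z_*\}$.
2. Decrease $a_i$ by $1/N_i$, and insert a sweep of $[a_i,4i+4]$.
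3. Insert a checkpoint with weight $\omega_i$ and set $\{-4,a_1,\dots,a_i,4i+4,z_*\}$.
4. Insert $\mathrm{Run}(i+1)$.
5. Insert a sweep of $[a_i,z_*]$.

The whole list consists of a sweep of $[-4,4]$, then $\mathrm{Run}(1)$, then a checkpoint with weight $1$ and set $\{-4,3,z_*\}$, and finally receiver $J$. The sites within the blocks are chosen in Lemma 5.3.

There are $T$ slots, and the checkpoint weights sum to $2m+1$. Always $a_i\in[4i-1,4i]$, so the points of each set $E$ are at least $3$ apart. Each $B$ is therefore smooth with uniformly bounded $C^4$ norm, and it takes its maximum value $1$ at $z=0$.

### C. The weighted sum rate

Let $V_j$ now denote the sum of the penalties of all checkpoints after receiver $j$. Define
$$v(s)=(1,\cos s,\dots,\cos(d-1)s),\qquad v_j=v(p_{j,1}/h),$$
where $p_{j,1}$ is the first coordinate of $p_j$. For $j<J$, put
$$f_j(u)=-V_j(z)+\mathbf 1\{j\text{ is a bonus receiver}\}\big(\beta|u|^2-|u-zv_j|^2\big).$$

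Lemma 5.1, after rescaling, gives functions $\varphi_j$ with coefficients of magnitude $\lesssim1$ such that $\psi_j=f_j-\varphi_j$ satisfies
$$|u-p_j|^2I\preceq D^2\psi_j(u)\preceq t^C|u-p_j|^2I.\tag{7}$$
Set $\varphi_J=0$, and apply Lemma 5.2 with $\kappa=t^{-C}$. This defines the channel and the weights.

Consider a martingale $U_0,\dots,U_J$ in $\Omega$, with first coordinates $Z_j$ and increments $\Delta_j$. For $j<J$, define the *cost*
$$c_j=\psi_j(U_j)-\psi_j(U_{j-1})-\nabla\psi_j(U_{j-1})\cdot\Delta_j+\mathbf 1\{j\text{ bonus}\}\,|\Delta_j-\Delta_{j,1}v_j|^2.$$
Integrating (7) along the step gives
$$c_j\ge\tfrac1{25}|\Delta_j|^2\big(|U_{j-1}-p_j|^2+|U_j-p_j|^2\big)+\mathbf 1\{j\text{ bonus}\}\,|\Delta_j-\Delta_{j,1}v_j|^2.\tag{8}$$

Let $L$ be the expected sum of all costs and all checkpoint penalties, each penalty being evaluated at the particle's position at that checkpoint. Let
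$$Q=\sum_{j\text{ bonus}}\mathbb E|\Delta_j|^2.$$
Martingale increments are orthogonal, so $Q\le R^2$.

Affine terms contribute nothing to the value. Summing the terms $V_j$ by parts gives
$$\operatorname{val}(U)=\mathbb E[G(U_J)-G(U_0)]+\kappa\big(\mathbb EV_1(Z_0)+\beta Q-L\big)+O(\epsilon).$$
Put $\sigma_0=\max G-G(0)+\kappa(2m+1)$. Then
$$\operatorname{val}(U)\le\sigma_0+\kappa(\beta Q-L)+O(\epsilon),\tag{9}$$
with equality if $U_0=0$ and $U_J$ is always a vertex. In particular, $\sigma(w)\lesssim1$.

*Lemma 5.3:* The sites can be chosen so that $\sigma(w)\ge\sigma_0+\kappa\beta5^{-m}/4-O(\epsilon)$.

*Proof:* Let $\eta=1/(nT)$ for a large integer $n$. Start the particle at $0$ and move it as follows.

- In a sweep, a particle whose first coordinate is strictly inside the interval takes fair steps $\pm\eta$ in that coordinate until it reaches an endpoint.
- In a slot, a particle that starts at $o$ takes fair steps $\pm\eta v(z/h)$ until it leaves the open unit ball about $o$.

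Other particles stay still. These walks end almost surely, remain in $\Omega$, and keep $z\in\eta\mathbb Z$. By induction along the list, the particle has $z\in E$ at every checkpoint.

The first sweep brings the particle to $4$ with probability $1/2$. A particle that begins $\mathrm{Run}(i)$ at $4i$ is never sent to $4i+4$ with probability
$$\prod_{k=1}^{N_i}\frac{4+(k-1)/N_i}{4+k/N_i}=\frac45.$$
It therefore begins some slot at $o$ with probability at least $5^{-m}/2$. In that slot, its expected sum of squared steps is at least $1$.

Now cap the number of steps in each block. If a walk is unfinished at its cap, freeze the particle until receiver $J$. For each step in each block, list one receiver at each of the finitely many positions from which that step can be taken. The particle takes the step at the receiver whose site it occupies. At receiver $J$, split the particle among the vertices, preserving its mean.

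As the caps grow, the expected penalties tend to zero, and eventually $Q\ge5^{-m}/3$. Every step before $J$ starts at its receiver's site, and bonus steps are parallel to $v_j$. Thus (7) gives $c_j\lesssim\eta^2|\Delta_j|^2$, and the total expected cost is $\lesssim\eta^2$. Choose $n$, and then the caps, so that $L\le\beta5^{-m}/12$. The case of equality in (9) completes the proof. ∎

## VI. AN OUTER BOUND TO THE STABILITY REGION

We show that a martingale that moves at few receivers cannot collect this bonus.

The following consequence of (8) will be used repeatedly. Suppose $\|D^2f\|\le C$ everywhere, and $D^2f=0$ within distance $1/2$ of the sites of some consecutive receivers. Then $\|D^2f(u)\|\le C|u-p_j|^2$ for each of them. By Taylor's formula, conditionally on the past before these receivers,
$$\big|\mathbb Ef(U_{\rm end})-f(U_{\rm start})\big|\le C\,\mathbb E\sum_jc_j.\tag{10}$$

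Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-3]$ and to $1$ on $[-2,\infty)$. Put $\chi_i(z)=\chi(z-4i)$.

### A. The bonus available in one slot

*Lemma 6.1:* Condition on the past at the start of a slot, and let all sums run over that slot.

(a) Always
$$\mathbb E\sum|\Delta_j|^2\le4\cdot\mathbf 1\{Z_{\rm start}\ge4m+2\}+C\,\mathbb E\sum c_j.$$

(b) If the martingale moves only at a fixed set of $k\le h^{-d-2}$ receivers of the slot, then
$$\mathbb E\sum|\Delta_j|^2\le CR\big((kh^{d+2})^{1/(d+1)}+h\big)+Ch^{-2}\,\mathbb E\sum c_j.$$

*Proof:* For (a), take a smooth $f$ with $0\le f\le4$ that equals $4-|u-o|^2$ when $|u-o|\le3/2$ and vanishes when $|u-o|\ge2$. Apply (10) to $f+|u|^2$.

For (b), relabel the $k$ receivers as $1,\dots,k$. Put $\ell=C_2h$, where $C_2$ is a large constant fixed in Step 3. We construct a small potential whose decrease pays for the squared steps.

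*Step 1: Concave functions of small height.* We define convex functions $g_k,\dots,g_0$ on the closed unit ball, and set
$$F_j(u)=\min_{|y|\le1}\{g_j(y)+y\cdot u\}.$$
Each $F_j$ is concave and 1-Lipschitz on $\mathbb R^d$. Start with $g_k(y)=R|y|$, so that $F_k=0$ on $\Omega$. Given $g_j$, put
$$E_j(s)=\{y:g_j(y)+y\cdot p_j\le F_j(p_j)+s\}.$$
Let $s_j$ be the least $s\in[0,\ell^2]$ with $\operatorname{diam}E_j(s)\ge\ell$, or $\ell^2$ if there is none. By compactness the diameter is right-continuous in $s$, so $s_j$ is well defined. Set
$$g_{j-1}(y)=\max\{g_j(y),\,F_j(p_j)+s_j-y\cdot p_j\}.$$
Then $F_{j-1}\ge F_j$ and $F_{j-1}(p_j)=F_j(p_j)+s_j$. Every point of $E_j(s_j)$ is a supergradient of $F_{j-1}$ at $p_j$.

The update raises $g_j$ by at most $\ell^2$, on a set of diameter at most $\ell$. Hence $\int(g_0-g_k)\le Ck\ell^{d+2}$.

If $F_0(u)=a$ at some $u\in\Omega$, then $g_0(y)-g_k(y)\ge(a-2R|y|)_+$. The integral is then at least $ca\min(1,a/R)^d$. Since $kh^{d+2}\le1$, we obtain
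$$\max_\Omega F_0\le CR(kh^{d+2})^{1/(d+1)}.\tag{11}$$

*Step 2: Smoothing.* Let $\bar F_j$ be the convolution of $F_j$ with the probability density proportional to $\exp(-\sqrt{1+|u/\ell|^2})$. Then $|\bar F_j-F_j|\le C\ell$. Define
$$\mu_j=-\operatorname{tr}D^2\bar F_j,\qquad\Theta_j=\frac{-D^2\bar F_j}{1+\mu_j},\qquad\nu_j=\operatorname{tr}\Theta_j,\qquad e_j=\bar F_{j-1}-\bar F_j.$$
Thus $\Theta_j\succeq0$, $0\le\nu_j\le1$ and $e_j\ge0$.

For $n=1,2$, the $n$th derivatives of the kernel are bounded by $C\ell^{-n}$ times the kernel. Also $-D^2F_j$ is a positive semidefinite matrix measure, and $F_{j-1}-F_j\ge0$. It follows that
$$\|D^n\Theta_j\|\le C\ell^{-n}\nu_j,\qquad\|\Theta_{j-1}-\Theta_j\|\le C\|D^2e_j\|\le C\ell^{-2}e_j.\tag{12}$$
The second bound uses that $X\mapsto X/(1+\operatorname{tr}X)$ is Lipschitz on positive semidefinite matrices. The constants in (12) do not depend on $C_2$.

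We claim that one of the following holds throughout the ball $|u-p_j|\le\ell$:
$$\nu_{j-1}\ge c\qquad\text{or}\qquad e_j\ge c\ell^2.\tag{13}$$
Let $a(r)$ be $F_{j-1}(p_j)$ minus the mean of $F_{j-1}$ on the sphere of radius $r$ about $p_j$. This function is convex and nondecreasing, with $a(0)=0$. Two supergradients at distance at least $\ell$ force $a(\ell)\ge c'\ell^2$, for some constant $c'\in(0,1/2]$.

Suppose that $a(\ell)\ge c'\ell^2$. Then $a'(\ell+)\ge c'\ell$. By the divergence theorem, the measure $-\operatorname{tr}D^2F_{j-1}$ gives the closed ball mass at least $c\ell^d$. This yields the first alternative.

Otherwise $\operatorname{diam}E_j(s_j)<\ell$, so $s_j=\ell^2$. We have $a(r)\le\ell^2/2$ for $r\le\ell$, and the spherical means of $F_j$ are at most $F_j(p_j)$. Hence $F_{j-1}-F_j$ has mean at least $\ell^2/2$ on the ball. This yields the second alternative.

*Step 3: Correcting for the direction $v$.* The mean of $v(s)v(s)^{\mathsf T}$ over a period is $\Sigma=\operatorname{diag}(1,\frac12,\dots,\frac12)$. Choose a periodic matrix function $\Gamma$ with $\Gamma''=\Sigma-vv^{\mathsf T}$, and put
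$$\Psi_j(u)=\bar F_j(u)-h^2\operatorname{tr}\big(\Gamma(z/h)\Theta_j(u)\big).$$
Write $v=v(z/h)$. By (12), for $x\in\mathbb R^d$,
$$D^2\Psi_j[x,x]\le-\Theta_j[x,x]+x_1^2\Theta_j[v,v]-\tfrac12\nu_jx_1^2+C(h/\ell)\nu_j|x|^2.$$
Put $x'=x-x_1v$. The first two terms sum to at most $\nu_j(x_1^2/4+4d|x'|^2)$. Also $|x|^2\le2dx_1^2+2|x'|^2$. For $C_2$ large, these bounds and (12) give
$$D^2\Psi_j[x,x]\le-c\nu_j|x|^2+C|x-x_1v(z/h)|^2,\qquad\Psi_{j-1}-\Psi_j\ge e_j/2.\tag{14}$$

*Step 4: Summation.* At every point of the segment from $U_{j-1}$ to $U_j$, (8) gives
$$|\Delta_j-\Delta_{j,1}v(z/h)|^2\le Ch^{-2}c_j.$$
If both endpoints are within $\ell$ of $p_j$, then (13) and (14) imply
$$\Psi_{j-1}(U_{j-1})+\nabla\Psi_{j-1}(U_{j-1})\cdot\Delta_j-\Psi_j(U_j)\ge c|\Delta_j|^2-Ch^{-2}c_j.$$
If not, the left side is still at least $-Ch^{-2}c_j$, and (8) gives $|\Delta_j|^2\le Ch^{-2}c_j$. The inequality therefore holds in both cases.

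Take expectations and sum over $j$. The gradient terms vanish, and the remaining terms telescope to at most $\max_\Omega F_0+C\ell$. Now apply (11). ∎

### B. The probability available to a set of slots

Let $\tau$ be the first checkpoint at which $Z\ge z_*-1$, with $\tau=\infty$ if there is none. The particle is *alive* strictly before $\tau$. For an occurrence $\mathcal I$ of $\mathrm{Run}(i)$ in the list, define
$$\alpha(\mathcal I)=\mathbb E[\chi_i(Z);\text{ alive}],$$
evaluated at the start of $\mathcal I$.

*Lemma 6.2:* For every set $\mathcal R$ of slots,
$$\sum_{\mathcal I\in\mathcal R}\alpha(\mathcal I)\le3^m\big(|\mathcal R|/T+CTL\big).$$

*Proof:* Consider one iteration of an occurrence $\mathcal I$ of $\mathrm{Run}(i)$, with $i\le m$. Let $\mathcal I'$ be the occurrence of $\mathrm{Run}(i+1)$ in that iteration. Write $N=N_i$, let $a$ be the decreased value of $a_i$, and let $B,B'$ be the functions of the checkpoints in steps 1 and 3. Put
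$$g(z)=\chi_{i+2}(z)+(z-a)\big(\chi_i(z)-\chi_{i+2}(z)\big).$$
This function and its second derivative are bounded by absolute constants. It equals $z-a$ on $[4i-2,4i+5]$. We claim that
$$g\le2\chi_i/N+CNB\quad\text{for }z<z_*-1,\tag{15}$$
$$\chi_{i+1}\le g+\chi_i/N+CNB'\quad\text{for all }z.\tag{16}$$

Each is immediate when $z$ is at distance at least $1$ from the relevant checkpoint set. The remaining cases are as follows.

- Near $-4,a_1,\dots,a_{i-1}$, the functions $g$, $\chi_i$ and $\chi_{i+1}$ all vanish.
- Near the old value of $a_i$ in (15), or the new value in (16), we have $\chi_i=1$, $\chi_{i+1}=0$ and $g=z-a$. Use $|x|\le1/N+Nx^2$.
- Near $4i+4$ or $z_*$ in (16), we have $g\ge1$.

Let $\mathcal E$ be the event that the particle is alive at the checkpoint in step 1. On $\mathcal E$, apply (16) at step 3, then (10) to $g+\chi_i/N$ across the sweep in step 2, and then (15). This gives
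$$\alpha(\mathcal I')\le\frac3N\,\mathbb E[\chi_i(Z_{\text{step 1}});\mathcal E]+CN\,\mathbb E(B+B')+C\,\mathbb E\sum_{\text{step 2}}c_j,$$
where $B$ and $B'$ are evaluated at their checkpoints.

All sites in $\mathcal I$ have first coordinate at least $4i-1$. So (10) also gives
$$\mathbb E[\chi_i(Z_{\text{step 1}});\mathcal E]\le\alpha(\mathcal I)+C\,\mathbb E\sum_{j\in\mathcal I}c_j.$$

Let $\rho(\mathcal I)$ be the fraction of the slots in $\mathcal I$ that belong to $\mathcal R$. It is the average of $\rho(\mathcal I')$ over the $N$ iterations. Let $\alpha_i$ be the sum of $\rho(\mathcal I)\alpha(\mathcal I)$ over the occurrences of $\mathrm{Run}(i)$. Multiplying the bounds above by $\rho(\mathcal I')\le1$, summing, and using (6), we get
$$\alpha_{i+1}\le3\alpha_i+C(1+N_i/\omega_i)L\le3\alpha_i+CTL.$$
Finally, $\alpha_1\le|\mathcal R|/T$, and $\alpha_{m+1}$ is the sum in the statement. ∎

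*Lemma 6.3:* The contribution to $Q$ of steps after $\tau$ is $\lesssim L+\sqrt{TL}$.

*Proof:* By (8), a bonus step has $|\Delta_j|^2\le2d\Delta_{j,1}^2+2c_j$. Let $Z_{\rm f}$ be the first coordinate at the final checkpoint, and restrict all expectations to $\{\tau<\infty\}$. The expected sum of $\Delta_{j,1}^2$ between $\tau$ and the final checkpoint is $\mathbb E(Z_{\rm f}-Z_\tau)^2$. Since $Z_{\rm f}-Z_\tau$ has mean zero and magnitude at most $2R$,
$$\mathbb E(Z_{\rm f}-Z_\tau)^2\le4R\,\mathbb E(Z_{\rm f}-Z_\tau)_+\le4R\big(\mathbb E(Z_{\rm f}-z_*)_++\mathbb E|Z_\tau-z_*|\big).$$
For $z_*-1\le z\le R$, every checkpoint satisfies $(z-z_*)^2\le CR^2B(z)$. Every checkpoint also has weight at least $1/T$. By Cauchy–Schwarz, both expectations on the right are at most $CR\sqrt{TL}$. ∎

### C. The loss

*Theorem 6.1:* For every large $\mathsf K$, there is a physically degraded channel with $q$ inputs whose loss is at least $\mathsf K^{-2/(q+3)}(\ln\mathsf K)^{-C}$. Its output alphabet size depends only on $q$.

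*Proof:* Use the channel of Section V. Consider a martingale that moves only at receivers in a set $S$ with
$$|S|\le\mathsf K_t:=T^{(q+3)/2}/\lambda^2.$$
We show that
$$\beta Q-L\le\beta5^{-m}/8.\tag{17}$$
This is clear if $L>\beta Q$. Otherwise $L\le\beta R^2$, so $TL=h^{-2}L\lesssim1/\lambda$.

Call a slot *rich* if it contains more than $h^{-d-2}/\lambda$ members of $S$. There are at most $T/\lambda$ rich slots. We split $Q$ into three parts.

- Alive particles in rich slots contribute $\lesssim1/\lambda$, by Lemma 6.1(a) and Lemma 6.2.
- In the other slots, apply Lemma 6.1(b) when $Z_{\rm start}\ge4m+2$, where $\chi_{m+1}=1$, and Lemma 6.1(a) otherwise. By Lemma 6.2 for the set of all slots, alive particles contribute $\lesssim\lambda^{-1/q}+h$.
- Steps after $\tau$ contribute $\lesssim\lambda^{-1/2}$, by Lemma 6.3.

Since $q\ge2$, we obtain
$$Q\le t^C\big(t^{-A/q}+2^{-t/2}\big),$$
with $C$ independent of $A$. Also $5^{-m}\ge t^{-3}/5$. Fix $A$ large in terms of $q$. Then $Q\le5^{-m}/8$ for all large $t$, which proves (17).

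By (9), (17) and Lemma 5.3,
$$\sigma(w)-\max_{|S|\le\mathsf K_t}\sigma_S(w)\ge\kappa\beta5^{-m}/8-O(\epsilon).$$
Take $\epsilon$ in Lemma 5.2 sufficiently small, and recall that $\sigma(w)\lesssim1$. The loss is then at least $T^{-1}t^{-C}$ for every $\mathsf K\le\mathsf K_t$.

Given a large $\mathsf K$, take the least $t$ with $\mathsf K_t\ge\mathsf K$. Then $t=O(\ln\mathsf K)$ and $T\le\mathsf K^{2/(q+3)}(\ln\mathsf K)^C$, which gives the stated bound. ∎
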